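\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prb}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{\bfseries Recovery of Binary Signals from Biased Measurements:\\
A Short Proof by Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flinth and Keiper showed that a binary signal with few ones, or with few zeros,
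can be stably recovered from a small number of biased random measurements by
box-constrained least squares. We give a short, self-contained proof of their
theorem. It rests on a dual certificate obtained by Gram--Schmidt
orthogonalization. The norm of this certificate is bounded deterministically, and
its sign pattern follows from two elementary tail bounds for a single column of
the measurement matrix.
\end{abstract}

\section{Introduction}

In compressed sensing, one seeks to reconstruct a signal $x_0\in\R^N$ from data
$b=Ax_0+n\in\R^m$, where $n$ is noise and $m$ is much smaller than $N$. This
requires prior knowledge about the signal. Here $x_0$ is known to be
\emph{binary}, $x_0\in\{0,1\}^N$, and we are interested both in sparse signals
and in \emph{saturated} ones, which have few zeros. The main theorem of Flinth
and Keiper \cite{FK} says that if the entries of $A$ have positive mean, the
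constraint $x\in[0,1]^N$ alone is enough to single out such a signal. Our purpose
is to simplify the proof of that theorem. We first fix the model and describe the
existing arguments.

\subsection{Biased Measurement Matrices}

We call $A\in\R^{m,N}$ \emph{biased} if its columns are
\begin{align}\label{eq:model}
 a_i=\mu\one+d_i,\qquad i=1,\dots,N,
\end{align}
where $\mu>0$, $\one$ is the all-one vector, and the $mN$ entries of
$D=[d_1\cdots d_N]$ are independent copies of a random variable $\xi$ with
\begin{align}\label{eq:ass}
 \E\xi=0,\qquad \E\xi^2=\sigma^2>0,\qquad
 \E e^{\theta\xi}\le e^{\Lambda^2\theta^2/2}\quad\text{for all }\theta\in\R.
\end{align}
Letting $\theta\to0$ shows that $\sigma\le\Lambda$. In \cite{FK}, $\xi$ is
centered and takes values in $[-\Lambda,\Lambda]$. By Hoeffding's lemma \cite{H},
every such variable satisfies the last inequality in \eqref{eq:ass}. The model
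thus contains that of \cite{FK}, in particular $0/1$-Bernoulli matrices, and also
shifted Gaussian matrices.

\subsection{Earlier Work on Nonnegative Signals}

Kueng and Jung \cite{KJ} proved that nonnegative least squares recovers sparse
nonnegative vectors from $0/1$-Bernoulli measurements. Shadmi, Jung and Caire
\cite{SJC} extended this to biased sub-Gaussian matrices. Their guarantees hold
for all sparse nonnegative signals simultaneously, which the theorem considered
here does not claim. The proofs combine a positivity condition on the row span
with a robust null space property. In \cite{SJC}, the latter is obtained from a
debiased form of Mendelson's small ball method and a bound on the supremum of an
empirical process.

\subsection{Earlier Work on Binary Signals}

For binary signals, the natural programs are box-constrained basis pursuit (see
\cite{KKLP} and the references there),
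\begin{align}\label{Pbin}\tag{$P_{\mathrm{bin}}$}
 \min\norm{x}_1\quad\text{subject to}\quad Ax=b,\quad x\in[0,1]^N,
\end{align}
and box-constrained least squares,
\begin{align}\label{LS}\tag{$P_{\mathrm{LS}}$}
 \min\norm{Ax-b}_2\quad\text{subject to}\quad x\in[0,1]^N.
\end{align}
Flinth and Keiper analyze both through the dual certificate
$\rho\one+Dz-m^{-1}\ip{Dz,\one}\one$, where $\rho$ is a parameter and $z$ is the
sparser of $x_0$ and $\one-x_0$. Its inner product with a column of $A$ contains
three random terms, two of them quadratic in $D$, and these are estimated on and
off the support of $z$. The norm of the certificate requires a further quadratic
estimate \cite[Lemmas 3.5 and 3.6]{FK}. The summands of these quadratic forms are
in general dependent. Keiper \cite{K} controls such forms by the Hanson--Wright
inequality when she carries the same certificate over to circulant and Toeplitz
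matrices. According to her account, this is also the tool of the later,
sub-Gaussian version of \cite{FK}.

\subsection{Main Result}

We will prove the following statement, which is Theorem 1.3 of \cite{FK} and, in
its precise form, Theorem 3.7 there.

\begin{theorem}[Simplified version of Theorem \ref{thm:main}]\label{thm:simple}
Let $A$ be biased and let $x_0\in\{0,1\}^N$ have $k$ ones. If
\[
 m\gtrsim \bigl(1+\min(k,N-k)\bigr)\log N,
\]
with a constant depending on $\Lambda/\mu$ and $\Lambda/\sigma$, then with high
probability both \eqref{Pbin} and \eqref{LS} recover $x_0$ from $b=Ax_0$, and
\eqref{LS} is stable under noise.
\end{theorem}

The idea is to \emph{orthonormalize the support columns before adding them up}.
The norm of the certificate is then known from Pythagoras' theorem and needs no
probabilistic estimate. Moreover, Gram--Schmidt orthogonalization is triangular:
a support column is orthogonal to the vectors produced after it, and independent
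of those produced before it. Hence no sums of dependent variables occur. We need
no Hanson--Wright inequality, singular value bound, covering argument or empirical
process estimate.

\begin{remark}
Several ingredients are borrowed. The reduction to a certificate is that of
\cite{FK}, and the use of $\one$ to detect the bias appears in \cite{FK,KJ,SJC}.
Ayaz and Rauhut \cite{AR} and Cand\`es and Recht \cite{CR} exploit that the
least-squares certificate of Fuchs \cite{F} is independent of the columns off the
support. They bound its norm through smallest singular values or Wishart
matrices. Exposing vectors one at a time and measuring the distance of each to
the span of its predecessors is a standard device in random matrix theory, see
for instance \cite{TV}. Our contribution is the certificate \eqref{eq:cert},
which we have not seen elsewhere.
\end{remark}

Section \ref{sec:box} contains the deterministic part of the proof, and Section
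\ref{sec:main} the construction of the certificate. The separate result
\cite[Theorem 3.2]{FK} on the regime $m>N/2$, which does not rely on a bias, is
neither used nor discussed. We write $[N]=\{1,\dots,N\}$, and $\one_K$ for the
indicator vector of $K\subset[N]$.

\section{Utilizing the Box Constraint}\label{sec:box}

If $x$ lies in $[0,1]^N$, then $x-\one_K$ is nonpositive on $K$ and nonnegative
elsewhere. A certificate is a linear functional of the data which reproduces this
sign pattern.

\begin{definition}
Let $s,t>0$. A vector $\nu\in\R^m$ is an \emph{$(s,t)$-certificate} for
$K\subset[N]$ if
\[
 \norm{\nu}_2\le s,\qquad
 \ip{a_i,\nu}\le -t\ \text{ for } i\in K,\qquad
 \ip{a_i,\nu}\ge t\ \text{ for } i\notin K.
\]
\end{definition}

In this case $-\nu$ is an $(s,t)$-certificate for the complement of $K$, which
explains why sparse and saturated signals behave alike. The next proposition is a
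variant of \cite[Proposition 3.4]{FK}. Using the optimality condition of
\eqref{LS} in place of the triangle inequality saves a factor of two.

\begin{proposition}\label{prop:cert}
Suppose that $K$ has an $(s,t)$-certificate, and let $x_0=\one_K$. For $b=Ax_0$,
the vector $x_0$ is the unique solution of both \eqref{Pbin} and \eqref{LS}. For
$b=Ax_0+n$, every solution $x_*$ of \eqref{LS} satisfies
$\norm{x_*-x_0}_1\le (s/t)\norm{n}_2$.
\end{proposition}

\begin{proof}
For every $x\in[0,1]^N$, comparing signs gives
\begin{align}\label{eq:lower}
 t\norm{x-x_0}_1\le\sum_{i=1}^N (x-x_0)_i\ip{a_i,\nu}
 =\ip{A(x-x_0),\nu}\le s\norm{A(x-x_0)}_2 .
\end{align}
So $x_0$ is the only point of the box with $Ax=Ax_0$, which is the first claim.
For the second, put $y=A(x_*-x_0)$. The function $\norm{Ax-b}_2^2$ has a
nonnegative derivative at $x_*$ in the direction $x_0-x_*$, that is,
$\ip{y-n,y}\le0$. Thus $\norm{y}_2\le\norm{n}_2$, and we apply \eqref{eq:lower}
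to $x_*$.
\end{proof}

\section{Proof of the Main Result}\label{sec:main}

Apart from a union bound, the following two standard estimates are all the
probability we need. We include their proofs.

\begin{lemma}\label{lem:tails}
Let $d$ be a column of $D$, let $r,t>0$, and let $v$ be a random vector
independent of $d$ with $\norm{v}_2\le r$. Then
\[
 \prb{\ip{d,v}>t}\le\exp\left(-\frac{t^2}{2\Lambda^2r^2}\right),\qquad
 \prb{\norm{d}_2^2<\tfrac78m\sigma^2}\le
 \exp\left(-\frac{m\sigma^4}{2048\,\Lambda^4}\right).
\]
\end{lemma}

\begin{proof}
Conditioning on $v$ gives $\E e^{\theta\ip{d,v}}\le e^{\Lambda^2r^2\theta^2/2}$,
and Markov's inequality with $\theta=t/(\Lambda r)^2$ yields the first bound.
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we also have
$\E e^{-\theta\xi^2}\le\exp(-\theta\sigma^2+\theta^2\E\xi^4/2)$ for $\theta\ge0$.
Markov's inequality with $\theta=\sigma^2/(8\,\E\xi^4)$ therefore bounds the
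second probability by $\exp(-m\sigma^4/(128\,\E\xi^4))$. Finally, the first bound
gives $\E\xi^4\le\int_0^\infty 8t^3e^{-t^2/(2\Lambda^2)}\,dt=16\Lambda^4$.
\end{proof}

\subsection{A Certificate by Orthogonalization}

Let $K=\{1,\dots,k\}$ with $0\le k\le N/2$. We apply the Gram--Schmidt process to
$\one,d_1,\dots,d_k$:
\[
 q_0=\frac{\one}{\sqrt m},\qquad
 u_i=d_i-\sum_{j=0}^{i-1}\ip{d_i,q_j}q_j,\qquad
 q_i=\frac{u_i}{\norm{u_i}_2}\qquad(1\le i\le k),
\]
with $q_i=0$ if $u_i=0$. Our certificate is $\nu=\nu_k$, where
\begin{align}\label{eq:cert}
 \nu_i=\frac{1}{\mu\sqrt m}\,q_0-\frac{2}{\sigma\sqrt m}\,(q_1+\dots+q_i)
 \qquad(0\le i\le k).
\end{align}
The vectors $q_i$ and $\nu_i$ depend only on $d_1,\dots,d_i$. By orthogonality,
we have for every realization of $D$
\begin{align}\label{eq:s}
 \norm{\nu_i}_2\le s:=\sqrt{\frac{1}{m\mu^2}+\frac{4k}{m\sigma^2}}.
\end{align}
Only the signs remain to be checked.

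\begin{lemma}\label{lem:cert}
Let $\varepsilon\in(0,1)$ and $M=\max(\Lambda^2/\mu^2,\,k\Lambda^4/\sigma^4)$.
If $m\ge 6144\,M\log(N/\varepsilon)$, then $\nu$ is an $(s,\frac23)$-certificate
for $K$ with probability larger than $1-\varepsilon$.
\end{lemma}

\begin{proof}
We have $\ip{\mu\one,\nu}=1$. For $i\le k$, we also have
$\ip{d_i,q_i}=\norm{u_i}_2$, and $\ip{d_i,q_j}=0$ for $j>i$. Hence
\begin{align}\label{eq:identity}
 \ip{a_i,\nu}=
 \begin{cases}
  1+\ip{d_i,\nu_{i-1}}-\dfrac{2\norm{u_i}_2}{\sigma\sqrt m}, & i\le k,\\[2mm]
  1+\ip{d_i,\nu_k}, & i>k.
 \end{cases}
\end{align}
Suppose that
\begin{gather}
 \ip{d_i,\nu_{i-1}}\le\tfrac16\ \ (i\le k),\qquad
 -\ip{d_i,\nu_k}\le\tfrac16\ \ (i>k),\qquad
 \pm\ip{d_i,sq_j}\le\tfrac16\ \ (0\le j<i\le k),\label{eq:linear}\\
 \norm{d_i}_2^2\ge\tfrac78m\sigma^2\ \ (i\le k).\label{eq:length}
\end{gather}
Since $k/s^2\le m\sigma^2/4$, we then obtain for $i\le k$
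\[
 \norm{u_i}_2^2=\norm{d_i}_2^2-\sum_{j=0}^{i-1}\ip{d_i,q_j}^2
 \ge\frac78m\sigma^2-\frac{k}{36s^2}
 \ge\Bigl(\frac78-\frac1{144}\Bigr)m\sigma^2
 \ge\Bigl(\frac{11}{12}\Bigr)^2m\sigma^2.
\]
So \eqref{eq:identity} is at most $1+\frac16-\frac{11}6=-\frac23$ for $i\le k$,
and at least $\frac56$ for $i>k$, as required.

Each inequality in \eqref{eq:linear} tests a column against a vector of norm at
most $s$ which depends only on earlier columns. As $\sigma\le\Lambda$, we have
$\Lambda^2s^2\le5M/m$, so by Lemma \ref{lem:tails} it fails with probability at
most $e^{-m/(360M)}$. The inequalities \eqref{eq:length} are present only if
$k\ge1$, and then each fails with probability at most $e^{-m/(2048M)}$. Both
bounds are at most $(\varepsilon/N)^3$. There are $N+k(k+1)+k\le N^3$
inequalities in total, because $k\le\lfloor N/2\rfloor$. The probability that any
of them fails is thus at most $\varepsilon^3<\varepsilon$.
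\end{proof}

\subsection{Precise Form and Proof of Theorem \ref{thm:simple}}

\begin{theorem}\label{thm:main}
Let $A\in\R^{m,N}$ satisfy \eqref{eq:model} and \eqref{eq:ass}. Let
$x_0\in\{0,1\}^N$ have $k$ ones, put $\kappa=\min(k,N-k)$, and let
$\varepsilon\in(0,1)$. Assume that
\begin{align}\label{eq:m}
 m\ge C\max\left(\frac{\Lambda^2}{\mu^2},\,\kappa\frac{\Lambda^4}{\sigma^4}\right)
 \log\left(\frac N\varepsilon\right),
\end{align}
where $C=6144$. Then the following statements hold with probability larger than
$1-\varepsilon$.
\begin{itemize}
\item[(i)] For $b=Ax_0$, the signal $x_0$ is the unique solution of both
\eqref{Pbin} and \eqref{LS}.
\item[(ii)] For every $n\in\R^m$, every solution $x_*$ of \eqref{LS} with
$b=Ax_0+n$ satisfies
\[
 \norm{x_*-x_0}_2\le\norm{x_*-x_0}_1\le
 \sqrt{\frac{9\left(\frac{\sigma^2}{4\mu^2}+\kappa\right)}{m\sigma^2}}\;\norm{n}_2.
\]
\end{itemize}
\end{theorem}

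\begin{proof}
Write $x_0=\one_K$. Either $K$ or its complement has $\kappa$ elements. After
relabeling the columns, Lemma \ref{lem:cert} provides an
$(s,\frac23)$-certificate for that set with probability larger than
$1-\varepsilon$, where $s$ is given by \eqref{eq:s} with $\kappa$ in place of
$k$. Changing its sign if necessary, we obtain one for $K$. Proposition
\ref{prop:cert} now gives both claims, since $\frac32s$ is the square root in
(ii).
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 3.7]{FK}. Condition \eqref{eq:m} is
the one stated there, with an absolute constant, which we have not optimized. The
error bound there is for the $\ell_2$-norm, has $16\sigma^2/\mu^2$ in place of
$\sigma^2/(4\mu^2)$, and is stated under an additional condition on $m$.

\begin{remark}
For bounded entries, $|\xi|\le\Lambda$, the same argument gives more. Then
$\E\xi^4\le\Lambda^2\sigma^2$, so the proof of Lemma \ref{lem:tails} bounds the
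second probability by $\exp(-m\sigma^2/(128\Lambda^2))$. The proof of Lemma
\ref{lem:cert} goes through unchanged with
$M=\max(\Lambda^2/\mu^2,\,k\Lambda^2/\sigma^2)$. In the setting of \cite{FK}, the
factor $\Lambda^4/\sigma^4$ in \eqref{eq:m} can therefore be lowered to
$\Lambda^2/\sigma^2$.
\end{remark}

\end{document}
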